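# Estimation of Large Covariance Matrices in Factor Models without Observing the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much is lost in estimating a $p\times p$ normal covariance matrix from $n$ degrees of freedom when the factors of a factor model are not observed. No condition is placed on the loadings or the idiosyncratic variances. For $n\ge 2p$, we give a polynomial-time estimator which satisfies an oracle inequality at every positive definite covariance matrix. With probability at least 0.9, its Stein loss is at most a constant times the sum of $p(q+1)/n$ and the error of the best strict $q$-factor approximation, for all $q$ at once. When a strict $q$-factor model holds and $n\ge Cq^2\sqrt p(\log p)^{3/2}$, linear shrinkage toward a learned diagonal target has relative condition number $O(1+p/n)$. For $1\le q\le p/2$, neither rate can be improved by observing the factors. For fixed $q\ge2$, however, observed factors do improve the order of the condition number when $p/n^2\to\infty$ and $\log p=o(n)$. Finally, we show that the number of factors is NP-hard to approximate within any constant ratio.

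*Key words and phrases:* Condition number, covariance matrix, factor model, Frisch problem, Heywood case, high dimension, linear shrinkage, minimax rate, oracle inequality, Stein loss.

## 1 Introduction

Factor models are a standard device for estimating large covariance matrices in economics and finance. If the factors are observed, a regression separates the common part from the idiosyncratic part, whatever the loadings may be. Ledoit and Wolf (2003), Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2011) built estimators on this separation. Ikeda and Kubokawa (2015) treated the situation where a strict factor model is only suspected. They shrank the two parts with different weights and covered both dense and sparse loadings. Their work raises the question of how much of the gain comes from observing the factors, and how much from knowing that they exist.

Methods for unobserved factors usually need conditions which make the decomposition recoverable. Bai and Li (2012) and Fan, Liao and Mincheva (2013) assumed pervasive factors. Saunderson, Chandrasekaran, Parrilo and Willsky (2012), Agarwal, Negahban and Wainwright (2012) and Zhang, Cai and Wu (2022) assumed that the common part is not concentrated on a few variables. Donoho and Ghorbani (2018) assumed equal idiosyncratic variances. Without such conditions, Musco, Musco and Woodruff (2021) fitted a diagonal plus a low-rank matrix up to an additive error proportional to the norm of the whole matrix. Kelner, Koehler, Meka and Rohatgi (2024) allowed arbitrary loadings and learned a diagonal rescaling for the Lasso. To our knowledge, no polynomial-time covariance estimator has been shown to attain the minimax rate over all strict factor models with a growing number of factors.

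To describe the problem, suppose that $N$ independent observations follow

$$y=\alpha+\beta x+\epsilon,\qquad x\sim\mathcal N_q(\mu_2,\Sigma_{22}),\qquad \epsilon\sim\mathcal N_p(0,\Sigma_{11.2}),\tag{1.1}$$

where $x$ and $\epsilon$ are independent and $\Sigma_{22}\succ0$. We estimate $\Sigma=\mathrm{Cov}(y)\succ0$. An orthogonal transformation removes the means, so we work with $n=N-1$ independent centered observations. The model is *strict* if $\Sigma_{11.2}$ is diagonal. Then $\Sigma$ belongs to

$$\mathcal F_q=\{\Sigma=D+BB^T\succ0:\ D=\mathrm{diag}(d_1,\dots,d_p)\succeq0,\ B\in\mathbb R^{p\times q}\}.$$

This class contains factors of every strength, unidentifiable models, and Heywood cases, in which some $d_i$ vanish.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma^{-1}\widehat\Sigma$, and let $\phi(\lambda)=\lambda-1-\log\lambda$. We evaluate $\widehat\Sigma\succ0$ by the Stein loss and the relative condition number,

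$$\mathrm{St}(\widehat\Sigma,\Sigma)=\sum_j\phi(\lambda_j),\qquad \kappa(\widehat\Sigma,\Sigma)=\lambda_1/\lambda_p .$$

The first is twice a Kullback–Leibler divergence. The second controls the variances of all portfolios at once. We obtain three results.

1. For $n\ge2p$, an estimator based on the $y$'s alone competes, up to a constant, with the best strict factor model of every order. On $\mathcal F_q$, $1\le q\le p/2$, its Stein loss has order $pq/n$. This is minimax even with observed factors, while the sample covariance matrix has loss of order $p^2/n$.
2. For fixed $q\ge2$, observing the factors begins to improve the order of $\kappa$ at $p\approx n^2$, up to logarithmic factors.
3. The smallest $q$ with $\Sigma\in\mathcal F_q$ is NP-hard to approximate within any constant ratio.

Thus the covariance matrix can be estimated at the optimal rate in polynomial time although the factors cannot even be counted.

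Section 2 gives the oracle inequality, and Section 3 treats higher dimensions by linear shrinkage. Statistical and computational lower bounds are in Section 4. Section 5 applies the results to portfolios, Section 6 concludes, and the Appendix contains the proofs.

Below, $C$ and $c$ are positive constants which may change from line to line. They are absolute unless stated otherwise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb R^A$ is the space of vectors supported on $A$. Estimators may use independent randomization. Our estimators need polynomially many arithmetic operations and eigendecompositions.

## 2 An Oracle Inequality under the Stein Loss

### 2.1 Construction of the estimator

Put $\delta=\sqrt{p/n}$. We compute a pilot estimator $S\succ0$ from the first $\lfloor 3n/4\rfloor$ observations, and the sample covariance matrix $S'$ from the others. For a constant $K\ge1$, consider the following condition.

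**(A1)** $p\le Kn$, and with probability at least 0.95, $\rho^{-1}S\preceq\Sigma\preceq\rho S$, where $\rho=1+K\delta$.

For $n\ge2p$, the sample covariance matrix will serve as the pilot. Write $|u|^2=u^TSu$ for a vector $u$, and $\widetilde M=S^{-1/2}MS^{-1/2}$ for a symmetric matrix $M$. Let $P_J$ be the projection onto $\mathbb R^J$ which is orthogonal for the norm $|\cdot|$. The constants $K_1,K_2$ below depend only on $K$.

**Step 1.** Divide $\{1,\dots,p\}$ into sets $I$ and $J$ by fair coin tosses. For each $i$, put $I_i=I\setminus\{i\}$ and $J_i=J\setminus\{i\}$, and compute

$$\hat u_i=\mathop{\rm argmin}_{u\in e_i+\mathbb R^{I_i}}\{|P_{J_i}u|^2+\delta^2|u|^2\},\qquad \hat v_i=\mathop{\rm argmin}_{v\in e_i+\mathbb R^{J_i}}\{|P_{I_i}v|^2+\delta^2|v|^2\}.\tag{2.1}$$

Set $\hat d_i=\max\{\hat u_i^TS\hat v_i,\ |\hat u_i|^2/K_1\}$ and $\widehat D=\mathrm{diag}(\hat d_i)$.

**Step 2.** Let $P$ be the spectral projection of $S^{-1/2}\widehat DS^{-1/2}$ for the interval $[(1+K_2\delta)^{-1},1+K_2\delta]$. Define the linear space

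$$\mathcal M=\{\Delta+M:\ \Delta\text{ diagonal},\ M\text{ symmetric},\ P\widetilde MP=0\}.$$

Let $\overline\Sigma$ be the projection of $S'$ onto $\mathcal M$ in the norm $M\mapsto\|\widetilde M\|_F$.

**Step 3.** Truncate the eigenvalues of $S^{-1/2}\overline\Sigma S^{-1/2}$ to $[\rho^{-1},\rho]$, and multiply by $S^{1/2}$ on both sides. Call the result $\widehat\Sigma$.

Step 1 regresses the $i$th variable on one half of the variables, with the other half as instruments. Instrumental variables were used in identified factor models by Madansky (1964) and Hägglund (1982), and Ihara and Kano (1986) gave a related formula for $d_i$. Here the random division and the penalty in (2.1) replace the identification conditions. On $\mathcal F_q$, Step 1 estimates all but $O(q)$ of the $d_i$ within a ratio $1+O(\delta)$. The exceptional indices never have to be located, because Step 2 absorbs them as additional factors.

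### 2.2 The oracle inequality

For any $\Sigma\succ0$, define

$$\mathcal E(\Sigma)=\inf_{D,L}\Big\{\|\Sigma^{-1/2}(\Sigma-D-L)\Sigma^{-1/2}\|_F^2+\frac{p(\mathrm{rank}\,L+1)}{n}\Big\},$$

where $D$ ranges over diagonal matrices and $L$ over symmetric matrices.

**Theorem 2.1.** *Assume* (A1). *There are constants $K_1,K_2,C$, depending only on $K$, such that with probability at least* 0.9,

$$\mathrm{St}(\widehat\Sigma,\Sigma)\le C\,\mathcal E(\Sigma)\qquad\text{and}\qquad \rho^{-2}\Sigma\preceq\widehat\Sigma\preceq\rho^2\Sigma .$$

**Corollary 2.1.** *Let $n\ge2p$, and let the pilot be the sample covariance matrix. For every $\Sigma\succ0$, with probability at least* 0.9, *we have $\kappa(\widehat\Sigma,\Sigma)\le1+C\sqrt{p/n}$ and*

$$\mathrm{St}(\widehat\Sigma,\Sigma)\le C\min_{0\le q\le p}\Big\{\inf_{\Sigma_0\in\mathcal F_q}\mathrm{St}(\Sigma_0,\Sigma)+\frac{p(q+1)}n\Big\}.\tag{2.2}$$

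*On the same event, for every representation* (1.1) *with $\Sigma_{11.2}\succ0$,*

$$\mathrm{St}(\widehat\Sigma,\Sigma)\le C\Big\{-\log\det\mathrm{Corr}(\epsilon)+\frac{p(q+1)}n\Big\}.\tag{2.3}$$

The estimator does not use $q$. In (2.3), the first term measures the departure from the strict model, and the second is the order of the cost of a regression on $q$ observed factors. The bound holds for the best choice of factors, although none is observed.

## 3 Linear Shrinkage in Higher Dimension

### 3.1 Weighted estimators

In this section $\Sigma=D+BB^T\in\mathcal F_q$, with $q\ge1$ and $p\ge3$. Let $S_0$ be the sample covariance matrix of $\lfloor n/2\rfloor$ of the observations. For a diagonal target $\widehat\Delta$, consider

$$\widehat\Sigma_w=wS_0+(1-w)\widehat\Delta,\qquad w=\frac n{2n+p}.\tag{3.1}$$

The order of $w$ agrees with the slope $1/(1+p/n)$ found by Donoho and Ghorbani (2018) in the spiked model. Write $D_{A^c}$ for $D$ with its entries in $A$ replaced by zero.

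**Lemma 3.1.** *Let $A$ be a fixed set with $q+|A|\le3n/16$. With probability at least $1-Ce^{-cn}$, every target satisfying*

$$\tfrac12D_{A^c}\preceq\widehat\Delta\preceq8\Sigma\tag{3.2}$$

*gives*

$$c(1+p/n)^{-1}\Sigma\preceq\widehat\Sigma_w\preceq C\Sigma.\tag{3.3}$$

If the factors are observed, take $A=\emptyset$ and let $\widehat\Delta$ consist of the residual variances. These are distributed as $d_i\chi^2_{n-q}/(n-q)$, so a union bound gives (3.2) when $n\ge C(q+\log p)$. Hence

$$\kappa(\widehat\Sigma_w,\Sigma)\le C(1+p/n)\quad\text{with probability at least }0.9\text{, if the factors are observed.}\tag{3.4}$$

Without the factors, the difficulty is the upper bound in (3.2). A variable may itself be a factor, so that the others hedge it almost perfectly, while each of its correlations is too small to detect.

### 3.2 Construction of the target

We *promote* some variables to the role of observed factors. The condition needed is the following, where $C_1$ is a sufficiently large absolute constant.

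**(A2)** $n\ge C_1q^2\sqrt p\,(\log p)^{3/2}$.

The observations not used in $S_0$ form a stock. When $A$ is the promoted set, the stock consists of independent normal vectors with covariance matrix $\mathrm{Cov}(y_{A^c}\mid y_A)$. To promote $a$ further variables, project the other rows of the stock matrix onto the orthogonal complement of their $a$ rows, expressed in an orthonormal basis. If these variables were chosen independently of the stock, the result is a stock for the enlarged set with $a$ fewer vectors. This is Lemma A.2(1) of Ikeda and Kubokawa (2015), which holds in every dimension.

Put

$$\theta=\frac1{32q},\quad \zeta=\frac{800qp}n,\quad \eta=\frac{\theta}{160\zeta},\quad m=\Big\lceil\frac4\eta\Big\rceil,\quad T=\lceil4q\log p\rceil,\quad \nu=\Big\lfloor\frac n{16T}\Big\rfloor .$$

First promote a uniformly random set $A_0$ of $\min(p,\lfloor n/16\rfloor)$ variables. Then repeat the following round $T$ times.

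1. Remove three batches of $\nu$ vectors from the stock. From the first, compute the sample variances $\hat s_j$. From the second and third, compute the simple regression coefficients $\hat\beta^{(1)}_{ji}$ and $\hat\beta^{(2)}_{ji}$ of variable $j$ on variable $i$.
2. Flag each unpromoted $i$ for which
$$\hat r_i=\sum_{j\ne i}\frac{\hat s_i}{\hat s_j}\hat\beta^{(1)}_{ji}\hat\beta^{(2)}_{ji}>\frac\theta{16}.$$
3. Promote $m$ of the flagged variables, or all of them if there are fewer than $m$.

Finally, compute sample variances $\hat s_i$ from $\nu$ further vectors of the stock. Let $\widehat\Delta$ have entry zero at each promoted variable and $\hat s_i$ elsewhere.

**Theorem 3.1.** *Assume* (A2). *For every $\Sigma\in\mathcal F_q$, the estimator* (3.1) *with this target satisfies* (3.3) *with probability at least* 0.95. *In particular, $\kappa(\widehat\Sigma_w,\Sigma)\le C(1+p/n)$.*

The constants do not depend on $q$, so one may use the largest $q$ allowed by (A2). Moreover, if $n/2\le p\le Kn$, then (3.3) gives (A1) with a constant depending only on $K$. Using $\widehat\Sigma_w$ as the pilot in Theorem 2.1 yields the following.

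**Corollary 3.1.** *Let $n/2\le p\le Kn$, and assume* (A2) *with $\lfloor3n/4\rfloor$ in place of $n$. For every $\Sigma\in\mathcal F_q$, the resulting estimator has Stein loss at most $C_K\,pq/n$ with probability at least* 0.9.

## 4 Lower Bounds

### 4.1 The value of observing the factors

The first bound shows that the rates above are optimal.

**Theorem 4.1.** *Let $1\le q\le\min(p/2,n)$. For every estimator based on both the $y$'s and the $x$'s, there is a strict model* (1.1) *under which, with probability at least $1/2$,*

$$\mathrm{St}(\widehat\Sigma,\Sigma)\ge cq\log(1+p/n),\qquad \kappa(\widehat\Sigma,\Sigma)\ge1+c\big(\sqrt{p/n}+p/n\big).$$

The second shows that the power $\sqrt p$ in (A2) is necessary.

**Theorem 4.2.** *Let $n\ge2$, and let $p$ exceed an absolute constant. For every estimator based on the $y$'s alone, there is $\Sigma\in\mathcal F_2$ under which, with probability at least $1/2$,*

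$$\kappa(\widehat\Sigma,\Sigma)\ge c\,\frac pn\cdot\frac{\sqrt p}{n}.$$

Let $\kappa_{\rm obs}$ be the infimum of the numbers $t$ for which some estimator using the factors has $P(\kappa\le t)\ge0.9$ in every strict $q$-factor model. Define $\kappa_{\rm lat}$ in the same way for estimators using only the $y$'s. Combining (3.4) with Theorems 3.1, 4.1 and 4.2 gives the threshold.

**Corollary 4.1.** *Fix $q\ge2$, and let $p\ge n\to\infty$ with $\log p=o(n)$. Then $\kappa_{\rm obs}\asymp p/n$. The ratio $\kappa_{\rm lat}/\kappa_{\rm obs}$ stays bounded if $p(\log p)^3/n^2\to0$, and tends to infinity if $p/n^2\to\infty$.*

### 4.2 Counting the factors

Finding the smallest $q$ with $\Sigma\in\mathcal F_q$ is the Frisch problem, discussed by Kalman (1982). Tunçel, Vavasis and Zhou (2022) proved NP-hardness for decomposition problems of this type, also when small perturbations of the matrix are allowed. The next theorem allows any constant ratio in the number of factors as well.

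**Theorem 4.3.** *Fix an integer $\gamma\ge1$.*

(i) *Given $q$ and an integer matrix $\Sigma$ with eigenvalues in $[2p^2,6p^2]$, it is NP-hard to distinguish the case $\Sigma\in\mathcal F_q$ from the case that $\|\Sigma-\Sigma'\|>1/(2p)$ for all $\Sigma'\in\mathcal F_{\gamma q}$.*

(ii) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has the following property. Given $q$ and $n\ge p^\gamma$ observations from any $\Sigma\in\mathcal F_q$, read to polynomially many digits, it returns with probability at least* 0.9 *the parameters of a strict model with at most $\gamma q$ factors and Stein loss at most $p^\gamma/n$.*

This explains why the estimator of Section 2 is not obtained by fitting a factor model with $O(q)$ factors.

## 5 Application to Portfolio Management

Ikeda and Kubokawa (2015) considered maximizing the return $a^T\mu$ subject to $a^T\mathbf 1\le1$ and $a^T\Sigma a\le\sigma_0^2$. They examined by simulation whether plug-in portfolios respect the variance bound. Our results give a guarantee.

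On the events of Corollary 2.1 and Theorem 3.1, a known multiple $U$ of the estimator satisfies $\Sigma\preceq U\preceq\kappa_0\Sigma$. Here $\kappa_0=1+C\sqrt{p/n}$ and $\kappa_0=C(1+p/n)$, respectively. Solve the problem with $U$ in place of $\Sigma$. Since $\Sigma\preceq U$, the solution respects the true variance bound. If $a^*$ is the true optimum, then $a^*/\sqrt{\kappa_0}$ is feasible for $U$, so the solution earns at least $\kappa_0^{-1/2}$ times the optimal return. Both statements hold simultaneously for all $\mu$.

## 6 Concluding Remarks

In the ranges treated above, factor structure gives its full minimax benefit, up to constants, without observed factors and without any condition on the loadings. For the condition number this ends near $p=n^2$, where a variable which is itself a factor can no longer be detected.

The results concern rates. We have not optimized the constants or made a numerical study. Three cases remain open: the exact order of $\kappa_{\rm lat}$ for $p\gg n^2$, the optimal Stein loss for $p/n\to\infty$, and dimensions $p>n$ with more factors than (A2) allows.

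## A Proofs

We use chi-square tail bounds and three facts.

**(F1)** The singular values of an $a\times b$ standard normal matrix, $a\le b$, lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** For independent standard normal vectors $g_1,g_2$, we have $|g_1^TMg_2|\le C(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013).

**(F3)** Let $Q\ge0$ be a quadratic polynomial in a standard normal vector $g$, with quadratic part $g^TMg\not\equiv0$. Then $P(Q\le\varepsilon\,\mathrm{tr}M)\le\sqrt{e\varepsilon}$.

For (F3), note that $Ee^{-tQ}\le\det(I+2tM)^{-1/2}\le(2t\,\mathrm{tr}M)^{-1/2}$, and apply Markov's inequality with $t=1/(2\varepsilon\,\mathrm{tr}M)$.

### A.1 Proof of Theorem 2.1

The counting argument in the next lemma follows the analysis of uniform row sampling by Cohen et al. (2015).

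**Lemma A.1.** *Let $D\succ0$ be diagonal and let $L$ be symmetric of rank $r$. Call $i$ good if $\ker L$ contains vectors $u\in e_i+\mathbb R^{I_i}$ and $v\in e_i+\mathbb R^{J_i}$ with $u^TDu\le2d_i$ and $v^TDv\le2d_i$. The expected number of indices which are not good is at most $8r$.*

**Proof.** For a set $G$, let $\Pi^G$ be the orthogonal projection of $\mathbb R^G$ onto the orthogonal complement of $D^{1/2}(\ker L\cap\mathbb R^G)$. Its rank is at most $r$, so at most $2r$ of its diagonal entries exceed $1/2$. If $\Pi^G_{ii}\le1/2$, put

$$u=\sqrt{d_i}\,D^{-1/2}(e_i-\Pi^Ge_i)/(1-\Pi^G_{ii}).$$

Then $u\in\ker L\cap\mathbb R^G$, $u_i=1$ and $u^TDu=d_i/(1-\Pi_{ii}^G)\le2d_i$.

The set $I\cup\{i\}$ is independent of the event $\{i\in I\}$. Therefore

$$\sum_iP\big(\Pi_{ii}^{I\cup\{i\}}>1/2\big)=2\sum_iP\big(i\in I,\ \Pi^I_{ii}>1/2\big)\le4r .$$

The same bound holds for $J$. □

In the rest of this proof, constants depend on $K$, and $\delta\le\sqrt K$. For positive numbers or positive definite matrices, write $a\approx b$ if $(1+C\delta)^{-1}b\preceq a\preceq(1+C\delta)b$. Put $\mathcal E=\mathcal E(\Sigma)$.

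**A deterministic decomposition.** Choose $D$ and $L$ for which the expression defining $\mathcal E$ is at most $2\mathcal E$. Move into $L$ those spectral components of $\Sigma^{-1/2}(\Sigma-D-L)\Sigma^{-1/2}$ whose eigenvalues exceed $\min(\delta,1)/2$ in absolute value. There are at most $C\mathcal E/\delta^2$ of them. After this change, $D+L\approx\Sigma$.

In particular $D$ is positive definite on $\ker L$, so it has at most $\mathrm{rank}\,L$ nonpositive entries. Replace these by one and compensate in $L$. We obtain

$$\Sigma=D+L+\Xi,\quad D\succ0,\quad D+L\approx\Sigma,\quad \|\Sigma^{-1/2}\Xi\Sigma^{-1/2}\|_F^2\le2\mathcal E,\quad (r+1)\delta^2\le C\mathcal E,\tag{A.1}$$

where $r=\mathrm{rank}\,L$.

Work on the event that the inequalities in (A1) hold and that at most $400r$ indices are not good. By Lemma A.1, its probability is at least 0.93. On this event $S\approx D+L$. Thus $E=S-D-L$ satisfies

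$$|a^TEb|\le C\delta|a||b|\quad\text{for all vectors }a,b.\tag{A.2}$$

**Step 1 is accurate at good indices.** Fix a good $i$, with vectors $u,v$ as in Lemma A.1, and omit the subscript from $\hat u_i,\hat v_i$. Since $Lu=Lv=0$, we have $|u|^2,|v|^2\le Cd_i$.

Any $a\in\mathbb R^{J_i}$ has support disjoint from that of $u$, so $a^TSu=a^TEu$. Hence $|P_{J_i}u|\le C\delta|u|$. Comparing the objective in (2.1) at $\hat u$ and $u$, and likewise at $\hat v$ and $v$, gives

$$|\hat u|,|\hat v|\le C\sqrt{d_i},\qquad |P_{J_i}\hat u|\le C\delta\sqrt{d_i}.\tag{A.3}$$

The supports of $\hat u$ and $v$ meet only at $i$, so $\hat u^T(D+L)v=d_i$. Also $\hat v-v\in\mathbb R^{J_i}$. By (A.2) and (A.3),

$$|\hat u^TS\hat v-d_i|\le|\hat u^TS(\hat v-v)|+|\hat u^TEv|\le|P_{J_i}\hat u|\,|\hat v-v|+C\delta|\hat u||v|\le C\delta d_i.$$

Moreover, $d_i=\hat u^T(D+L)v\le C|\hat u||v|$, so $|\hat u|^2\ge cd_i$. Choose $K_1$ so large that (A.3) implies $|\hat u|^2/K_1\le d_i$. Then

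$$\max(1-C\delta,\ c)\le\hat d_i/d_i\le1+C\delta ,$$

which gives $\hat d_i\approx d_i$.

**The space $\mathcal M$ is small and close to $\Sigma$.** Let $D'$ have entries $d_i$ at good indices and $\hat d_i$ elsewhere, and put $L'=L+D-D'$. Then

$$\widehat D\approx D',\qquad D'+L'\approx S,\qquad r':=\mathrm{rank}\,L'\le401r.$$

For nonzero $a\in\ker L'$ we get $a^T\widehat Da\approx|a|^2$. If $K_2$ is large enough, the Courant–Fischer theorem shows that at most $r'$ eigenvalues lie on each side of the interval in Step 2. Therefore

$$\dim\mathcal M\le p+2r'p .$$

If $a\neq0$ and $S^{1/2}a$ lies in the range of $P$, then $a^TD'a\approx a^T\widehat Da\approx|a|^2$. Also $a^T(D'+L')a\approx|a|^2$. Subtraction gives $\|P\widetilde{L'}P\|\le C\delta$, and hence $\|P\widetilde{L'}P\|_F^2\le Cr'\delta^2$.

The matrix $D'+L'-S^{1/2}P\widetilde{L'}PS^{1/2}$ belongs to $\mathcal M$. By (A.1), the squared distance from $\Sigma$ to $\mathcal M$ in the norm of Step 2 is at most

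$$2\|P\widetilde{L'}P\|_F^2+2\|\widetilde\Xi\|_F^2\le C\mathcal E .$$

**The variance and the truncation.** Condition on the pilot and the coin tosses. The matrix $S'$ is based on $n_2\ge n/4$ independent observations. For symmetric $M$ with $\|M\|_F=1$,

$$\mathrm{Var}\{\mathrm{tr}(M\widetilde{S'})\}=2\,\mathrm{tr}\{(M\widetilde\Sigma)^2\}/n_2\le8\rho^2/n .$$

So the projection of $S'-\Sigma$ onto $\mathcal M$ has expected squared norm at most $C\dim\mathcal M/n\le C\mathcal E$. By Markov's inequality, with conditional probability at least 0.98,

$$\|S^{-1/2}(\overline\Sigma-\Sigma)S^{-1/2}\|_F^2\le C\mathcal E .$$

Step 3 is the Frobenius projection onto the convex set $\{M:\rho^{-1}I\preceq M\preceq\rho I\}$, which contains $\widetilde\Sigma$. Hence the same bound holds for $\widehat\Sigma$, and $\rho^{-2}\Sigma\preceq\widehat\Sigma\preceq\rho^2\Sigma$. On this range $\phi(\lambda)\le C(\lambda-1)^2$. Thus $\mathrm{St}(\widehat\Sigma,\Sigma)\le C\mathcal E$. □

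### A.2 Proof of Corollary 2.1

Put $n_1=\lfloor3n/4\rfloor$. When $n$ exceeds an absolute constant, $(\sqrt p+3)/\sqrt{n_1}\le\min(0.9,C\delta)$. Then (F1) with $t=3$ gives (A1) with an absolute $K$. For the finitely many remaining pairs $(n,p)$, the matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is almost surely nonsingular and has a law free of $\Sigma$, so it suffices to increase $K$.

Let $\Sigma_0\in\mathcal F_q$, and let $\mu_j$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$. A spectral component with $|\mu_j-1|>1$ can be moved into $L$ at cost $p/n\le1$. Hence

$$\mathcal E(\Sigma)\le\frac{p(q+1)}n+\sum_j\min\{(\mu_j-1)^2,1\}\le\frac{p(q+1)}n+C\min\{\mathrm{St}(\Sigma_0,\Sigma),\mathrm{St}(\Sigma,\Sigma_0)\}.$$

This proves (2.2). For (2.3), take $\Sigma_0=\mathrm{diag}(\Sigma_{11.2})+\beta\Sigma_{22}\beta^T$. Adding an independent common term cannot increase the Kullback–Leibler divergence, so

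$$\mathrm{St}(\Sigma,\Sigma_0)\le\mathrm{St}(\Sigma_{11.2},\mathrm{diag}\,\Sigma_{11.2})=-\log\det\mathrm{Corr}(\epsilon).\qquad\square$$

### A.3 Proof of Lemma 3.1

Count the errors of the variables in $A$ as factors. Then $\Sigma=B_1B_1^T+D_{A^c}$, and the data matrix is $B_1F+D_{A^c}^{1/2}Z$. Here $F$ and $Z$ are standard normal matrices with $\lfloor n/2\rfloor$ columns, and $F$ has at most $3n/16$ rows. By (F1), with the stated probability, $S_0\preceq C(1+p/n)\Sigma$ and

$$(a^TS_0a)^{1/2}\ge c\|B_1^Ta\|-C\sqrt{1+p/n}\,\|D_{A^c}^{1/2}a\|\quad\text{for all }a.$$

The second inequality gives $\Sigma\preceq C\{S_0+(1+p/n)D_{A^c}\}$. Now use (3.2) and $\widehat\Sigma_w=w\{S_0+(1+p/n)\widehat\Delta\}$. □

### A.4 Proof of Theorem 3.1

If $p\le n/16$, all variables are promoted and Lemma 3.1 applies directly. So assume $p>n/16$. Then $p$ is large and $\zeta\ge1$.

Put $\ell=\log p$. By (A2), $Tm\le Cq^3p\ell/n\le n/16$ and $q\le n/16$. The construction uses at most $n/8+(3T+1)\nu\le3n/8$ vectors, so the stock suffices. The final set $A$ has $q+|A|\le3n/16$ and is independent of $S_0$. By Lemma 3.1, it is enough to prove (3.2) with probability at least 0.96.

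Write $y=Bf+D^{1/2}z$ with $f,z$ independent standard normal, and let $b_i^T$ be the $i$th row of $B$. For a promoted set $A$ and $i\notin A$, define

$$\Gamma_A=\mathrm{Cov}(f\mid y_A),\qquad s_i=\mathrm{Var}(y_i\mid y_A)=d_i+b_i^T\Gamma_Ab_i,\qquad h_i=1-d_i/s_i .$$

Both $s_i$ and $h_i$ are nonincreasing in $A$. Let $R$ be the correlation matrix of $y_{A^c}$ given $y_A$, and put $r_i=\sum_{j\ne i}R_{ij}^2$. Then $R=\mathrm{diag}(1-h_i)+\Lambda$, where $\Lambda\succeq0$ has rank at most $q$ and diagonal $(h_i)$. Call $i$ *exposed* if $h_i>1/2$.

**Lemma A.2.** *At most $q$ exposed variables have $r_i\le\theta$. If all exposed variables have $r_i\le\theta$, then $R\succeq I/4$.*

**Proof.** Suppose that $q+1$ exposed variables have $r_i\le\theta$. In the corresponding submatrix of $\Lambda$, each absolute off-diagonal row sum is at most $\sqrt{q\theta}<1/2$. The submatrix is strictly diagonally dominant and so has rank $q+1$, a contradiction.

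For the second claim, let $O$ be the off-diagonal part of $R$ in the exposed rows and columns. Then $\|O\|\le\|O\|_F\le\sqrt{2q\theta}=1/4$. The matrix $R-O$ is the direct sum of an identity matrix and the unexposed block of $R$, so $R-O\succeq I/2$. □

**The initial promotion.** For every set $G$,

$$\sum_{i\in G}\Big\{1-\frac{d_i}{\mathrm{Var}(y_i\mid y_{G\setminus\{i\}})}\Big\}=\mathrm{tr}(B_G^T\Sigma_{GG}^{-1}B_G)\le q .$$

Take $G=A_0\cup\{i\}$ with $i$ uniform outside $A_0$. Given $G$, the index $i$ is uniform in $G$. Thus $E\sum_{i\notin A_0}h_i\le pq/(|A_0|+1)\le16qp/n$, and $\sum_{i\notin A_0}h_i\le\zeta$ with probability at least 0.98. Work on this event. By monotonicity and $R_{ij}^2\le h_ih_j$ for $i\ne j$, every round has

$$r_i\le\zeta h_i,\qquad\|R\|\le2\zeta,\qquad\|R\|_F\le\sqrt p+\zeta.\tag{A.4}$$

**Accuracy of the flags.** Condition on the previous rounds. Since $\hat r_i$ is scale invariant, assume that all $s_j=1$. Fix $i$. The bounds in this part fail with total probability at most $Cp^{-5}$.

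Since $\nu\ge C\ell$, all $\hat s_j$ lie in $[1/2,2]$, and row $i$ has squared norm at least $\nu/2$ in each of the other two batches. Condition on the first batch and on these two rows. Put $W=\mathrm{diag}(\hat s_i/\hat s_j)_{j\ne i}$ and $a=(R_{ji})_{j\ne i}$. Then $I/4\preceq W\preceq4I$, $\|a\|^2=r_i$, and

$$\hat r_i=(a+\xi_1)^TW(a+\xi_2),$$

where $\xi_1,\xi_2$ are independent centered normal vectors with covariance matrices at most $2R_{-i,-i}/\nu$. The normal tail bound, (F2) and (A.4) give

$$|\hat r_i-a^TWa|\le C\sqrt{\frac{r_i\zeta\ell}\nu}+C\frac{\sqrt{p\ell}+\zeta\ell}\nu\le\frac{r_i}8+C\Big(\frac{q\sqrt p\,\ell^{3/2}}n+\frac{q^2p\ell^2}{n^2}\Big)\le\frac{r_i}8+\frac\theta{32},$$

where the last step is (A2). Hence $r_i/8-\theta/32\le\hat r_i\le5r_i+\theta/32$. With (A.4), this shows that

$$i\text{ unflagged}\ \Rightarrow\ r_i\le\theta,\qquad i\text{ flagged}\ \Rightarrow\ h_i>\eta.\tag{A.5}$$

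As $T\le n\le16p$, a union bound gives (A.5) for all variables and rounds, except with probability $Cp^{-3}$.

**Few rounds are full.** Call a round *full* if it promotes $m$ variables. We use a determinant potential, as in the analysis of linear bandits by Abbasi-Yadkori, Pál and Szepesvári (2011).

Call $i\notin A_0$ *ordinary* if it is unexposed when $A=A_0$. At most $2\zeta\le m/2$ variables outside $A_0$ are not ordinary. For ordinary $i$ we have $d_i>0$, and we put $a_i=\Gamma_{A_0}^{1/2}b_i/\sqrt{d_i}$. With the initial values of $h_i$, we have $\|a_i\|^2=h_i/(1-h_i)\le2h_i$. Thus $\sum\|a_i\|^2\le2\zeta$.

Let $A_t$ be the promoted set after round $t$. Put $G_t=I_q+\sum a_ia_i^T$, where the sum runs over ordinary $i\in A_t$. Conditioning on $A_0$ and these variables alone leaves $f$ with covariance matrix $\Gamma_{A_0}^{1/2}G_t^{-1}\Gamma_{A_0}^{1/2}$, which dominates $\Gamma_{A_t}$. By (A.5), an ordinary variable flagged in round $t+1$ therefore has

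$$a_i^TG_t^{-1}a_i\ge b_i^T\Gamma_{A_t}b_i/d_i\ge h_i>\eta .$$

For $M\succeq0$ we have $\det(I+M)\ge1+\mathrm{tr}M$. So a full round multiplies $\det G_t$ by at least $1+m\eta/2\ge3$. On the other hand, $\det G_T\le(1+2\zeta/q)^q\le p^q$. There are thus at most $q\ell$ full rounds, and at least $3q\ell\ge q+2$ other rounds.

**Conclusion.** In a round which is not full, all flagged variables are promoted. After the first such round, at most $q$ exposed variables remain, by (A.5) and Lemma A.2. No variable becomes exposed later. The next $q+1$ such rounds cannot each promote an exposed variable. Hence in some round no exposed variable is flagged.

In that round, Lemma A.2 gives $R\succeq I/4$, so that

$$0_A\oplus\mathrm{diag}(s_i)\preceq4\{0_A\oplus\mathrm{Cov}(y_{A^c}\mid y_A)\}\preceq4\Sigma .$$

The left side only decreases afterwards. The final estimates satisfy $d_i/2\le s_i/2\le\hat s_i\le2s_i$ for all unpromoted $i$, except with probability $Cp^{-3}$. This proves (3.2). □

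### A.5 Proof of Theorem 4.1

Let $x\sim\mathcal N_q(0,I)$ and $y=(x^T,(\Theta x+z)^T)^T$ with $z\sim\mathcal N_{p-q}(0,I)$. This is a strict $q$-factor model. Give the entries of $\Theta$ independent standard normal priors, and let $X$ be the $q\times n$ factor matrix. A posteriori, the rows of $\Theta$ are independent normal vectors with covariance matrix $(I+XX^T)^{-1}$. By (F1), $1+\|X\|^2\le Cn$ with probability at least 0.99.

Partition $\widehat\Sigma$ according to $y$, and put $\widehat\Theta=\widehat\Sigma_{21}\widehat\Sigma_{11}^{-1}$. Let $\mu_k$ and $v_k$ be the eigenvalues and orthonormal eigenvectors of $\widehat\Sigma_{11}$, and put $t_k=\|(\widehat\Theta-\Theta)v_k\|^2$. Given data with $1+\|X\|^2\le Cn$, (F3) shows that each $t_k$ is at least $cp/n$ with probability at least 0.99. By Markov's inequality, at least $q/2$ of these inequalities hold with probability at least 0.98.

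The chain rule for the Kullback–Leibler divergence gives

$$\mathrm{St}(\widehat\Sigma,\Sigma)\ge\sum_k\{\phi(\mu_k)+\mu_kt_k\}\ge\sum_k\log(1+t_k).$$

For the condition number, put $H=\begin{pmatrix}I&0\\-\Theta&I\end{pmatrix}$ and $M=H\widehat\Sigma H^T$. Since $H\Sigma H^T=I$, the matrix $M$ has condition number $\kappa$. It maps $v=(v_k,0)$ to $\mu_k(v_k,(\widehat\Theta-\Theta)v_k)$. By the Kantorovich inequality,

$$1+t_k=\frac{\|Mv\|^2}{(v^TMv)^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

Hence $\kappa-1\ge\max(2\sqrt{t_k},4t_k)$. Both claimed bounds hold with probability above $1/2$ under the prior, and therefore under some value of $\Theta$. □

### A.6 Proof of Theorem 4.2

Put $k=\lfloor p/2\rfloor$ and $\tau=1/(10n\sqrt p)$. Draw independently

$$\iota\ \text{uniform on }\{1,\dots,k\},\qquad \vartheta\sim\mathcal N_{p-k}(0,\tau I),\qquad b\sim\mathcal N_p(0,\sigma^2I).$$

Let $y=bx+\varepsilon$ and $\varepsilon=z+(0,\vartheta^T)^Tz_\iota$, where $x\sim\mathcal N(0,1)$ and $z\sim\mathcal N_p(0,I)$. This is a strict model with factors $x$ and $z_\iota$, and $\Sigma\succ0$. We may reveal the vector $\mathbf x\in\mathbb R^n$ of values of the first factor to the estimator. Put $\Omega=\widehat\Sigma^{-1}$.

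After a rotation of the sample space, the data consist of $\mathbf x$, a matrix $E$ of $n-1$ copies of $\varepsilon$, and $\hat b=b+\varepsilon_0/\|\mathbf x\|$, where $\varepsilon_0$ is one more copy. For large $\sigma$, the law of $(\iota,\vartheta,\mathbf x,E,\varepsilon_0,\hat b)$ is within 0.01 in total variation of the law under which $\hat b\sim\mathcal N(0,\sigma^2I)$ is independent of the rest. We evaluate the first two events below under this modified law, with $b=\hat b-\varepsilon_0/\|\mathbf x\|$.

**The index $\iota$ is hidden.** Let $g$ be row $\iota$ of $E$. Given $\iota$ and the first $k$ rows, the other rows are independent $\mathcal N(0,I+\tau gg^T)$ vectors. So, given $\iota$, the Kullback–Leibler divergence of $E$ from a standard normal matrix is at most

$$p\tau^2E\|g\|^4/4\le p\tau^2n^2/4=1/400 .$$

Let $\mathcal T$ be the set of $\lceil k/10\rceil$ indices $j\le k$ with the largest $\Omega_{jj}$. By Pinsker's inequality, $P(\iota\in\mathcal T)\le|\mathcal T|/k+0.04\le0.15$. Outside this event,

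$$\sum_{j\le k,\ j\ne\iota}\Omega_{jj}\ge k\,\Omega_{\iota\iota}/10.\tag{A.6}$$

**Some variance is underestimated.** The coordinates $\varepsilon_{0j}$ with $j\le k$, $j\ne\iota$, are standard normal and independent of everything else. Apply (F3) to these coordinates, and use $\|\mathbf x\|^2\le100n$, which fails with probability at most 0.01. Since $\Sigma\succeq bb^T$, with probability at least 0.95,

$$\frac1{\lambda_p}\ge b^T\Omega b\ge\frac cn\sum_{j\le k,\ j\ne\iota}\Omega_{jj}.\tag{A.7}$$

**Some variance is overestimated.** Return to the original law, and let $b'$ be the last $p-k$ coordinates of $b$. The matrix $(\vartheta/\sqrt\tau,\ b'/\sigma)$ is standard normal. With probability at least 0.99, its smallest singular value is at least $c\sqrt p$ and $|b_\iota|\le3\sigma$. There is then $v\in\mathbb R^{p-k}$ with

$$v^T\vartheta=1,\qquad v^Tb'=b_\iota,\qquad\|v\|^2\le C/(\tau p).$$

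For $a=e_\iota-(0,v^T)^T$, both factors cancel in $a^Ty$, and $a^T\Sigma a=\|v\|^2$. The Cauchy–Schwarz inequality gives $a^T\widehat\Sigma a\ge a_\iota^2/\Omega_{\iota\iota}=1/\Omega_{\iota\iota}$. Thus

$$\lambda_1\ge c\tau p/\Omega_{\iota\iota}.\tag{A.8}$$

With probability above $1/2$, (A.6)–(A.8) all hold. They give $\kappa\ge c\tau p^2/n\ge cp^{3/2}/n^2$. The same then holds under some fixed $(\iota,\vartheta,b)$. □

### A.7 Proof of Theorem 4.3

We use the following result of Bellare, Goldwasser, Lund and Russell (1993), in the form used by Arora, Babai, Stern and Sweedyk (1997). Given subsets $S_1,\dots,S_m$ of a finite set and an integer $1\le k\le m$, it is NP-hard, for each fixed $\gamma$, to distinguish two cases.

- **Yes:** at most $k$ of the subsets form a partition of the set.
- **No:** every cover uses more than $3\gamma k$ subsets.

The encoding of a partition by linear equations is also taken from Arora et al. (1997).

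Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and put $t=m+1$. Form a matrix $V$ with the following rows: $t$ copies of $e_j$ for each subset $S_j$, and $4\gamma kt$ copies of $e_0-\sum_{j:\omega\in S_j}e_j$ for each element $\omega$. Let $p$ be the number of rows, and put

$$G=V\,\mathrm{diag}(-1,2m,\dots,2m)V^T,\qquad\Sigma=4p^2I+G,\qquad q=2kt .$$

Then $\mathrm{rank}\,G\le t$ and $\|G\|\le2m\|V\|_F^2\le2mtp\le2p^2$. This gives the stated range of eigenvalues.

**The Yes case.** Let $\xi\in\{0,1\}^m$ indicate the partition, and let $H$ be the set of rows belonging to its subsets. Then $|H|\le kt$ and $V(1,\xi^T)^T=\mathbf 1_H$. For $a\in\mathbb R^p$, write $V^Ta=(z_0,z)$. We have $z_0=\mathbf 1_H^Ta-\xi^Tz$, so

$$a^TGa=2m\|z\|^2-z_0^2\ge-2p\|a_H\|^2 .$$

Thus $G+2p\,\mathrm{diag}(\mathbf 1_H)$ is positive semidefinite, with rank at most $t+kt\le q$. Subtracting it from $\Sigma$ leaves a positive diagonal matrix. Hence $\Sigma\in\mathcal F_q$.

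**The No case.** Suppose that $\Sigma'=D'+L'$, where $D'$ is diagonal, $L'\succeq0$ has rank at most $\gamma q$, and $\|\Sigma-\Sigma'\|\le\varepsilon=1/(2p)$. We have

$$4p^2I-D'=(L'-G)+(\Sigma-\Sigma'),\tag{A.9}$$

and $\mathrm{rank}(L'-G)\le3\gamma kt$. So the diagonal matrix on the left has at most $3\gamma kt$ entries exceeding $\varepsilon$ in absolute value. Let $H'$ be the set of their indices.

At most $3\gamma k$ subsets have all their rows in $H'$, and these subsets miss some element $\omega$. We can therefore choose, outside $H'$, one row of $\omega$ and one row of each subset containing $\omega$. Let $a$ be the indicator of the chosen rows. Then $V^Ta=e_0$, $a^TGa=-1$ and $\|a\|^2\le t<p$. By (A.9),

$$0\le a^TL'a\le-1+2\varepsilon\|a\|^2<0,$$

a contradiction. This proves (i).

For (ii), simulate $n=600p^{\gamma+6}$ observations from $\mathcal N(0,\Sigma)$ to the required precision, and run the algorithm for its polynomial time bound. Accept if it returns a model $\Sigma'$ with at most $\gamma q$ factors and $\|\Sigma'-\Sigma\|\le1/(2p)$. This never happens in the No case.

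In the Yes case, with probability at least 0.9, all eigenvalues of $\Sigma^{-1}\Sigma'$ satisfy $\phi(\lambda_j)\le1/(600p^6)$. Then $(\lambda_j-1)^2\le4\phi(\lambda_j)\le(12p^3)^{-2}$, and so $\|\Sigma'-\Sigma\|\le6p^2/(12p^3)=1/(2p)$. The procedure thus decides an NP-hard problem in randomized polynomial time. □
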